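# A Short Proof of the Dichotomies for Enumeration by Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B$ be a finite set of Boolean connectives. Assuming P ≠ NP, Schmidt determined for which $B$ the models of a $B$-formula can be listed with polynomial delay by non-decreasing weight, and for which $B$ by non-increasing weight. We give a short proof of both classifications, including their polynomial space bounds. The two most delicate tractable cases reduce to testing all assignments in a suitable order, and every hardness result comes from one of two explicit encodings of Vertex Cover. The same arguments classify the variants with non-negative integer weights on the variables. In particular, the case left open by Schmidt (weighted variables, non-increasing order, connectives that are 0-separating of degree 2) has a polynomial delay algorithm, which may use exponential space.

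**Keywords:** Computational complexity, Enumeration, Polynomial delay, Post's lattice, Intersecting families

## 1 Introduction

An enumeration algorithm lists the solutions of an instance, each exactly once. Since there may be exponentially many, the usual standard of efficiency is *polynomial delay* [7]. Whether this standard can be met often depends on the order in which the solutions are required.

Our solutions are the models of a *$B$-formula*, a propositional formula over a fixed finite set $B$ of connectives. Lewis [9] classified satisfiability in this setting. Böhler et al. [2] classified unordered and lexicographic enumeration for circuits. Ordering the models by *weight*, the number of true variables, was studied for constraint languages in [4] and for $B$-formulæ by Schmidt [11].

The main result of [11] is a pair of dichotomies, Theorems 6 and 19 there. Unless P = NP, polynomial delay is possible

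- by non-decreasing weight exactly when the connectives are all disjunctive, all conjunctive, all affine or all 0-separating;
- by non-increasing weight exactly when they are all monotone, all affine or all 0-separating of degree 2.

For the first four classes polynomial space suffices, in either order. We reprove these statements as Theorems 5 and 13. The proof in [11], the only earlier one we know, is simplified in three places.

1. For connectives that are 0-separating of degree 2, it uses the Erdős–Ko–Rado theorem to compute each weight level while printing the previous one, and needs a second phase for the lower half of the levels. We make one pass through the assignments. A dimension count shows that at least half of those seen at any moment are models.
2. For 0-separating connectives, it obtains polynomial space by interleaving two streams of models. We observe that, once the variables are renumbered, plain exhaustive search already has polynomial delay.
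3. For hardness in non-increasing order, it uses Lewis's theorem in one case and a chain of reductions through satisfiability with the weight bounds $\sqrt n$ and $n-\sqrt n$ in the other. We use one formula expressing Vertex Cover for both.

We keep several ingredients of [11]: the priority queue, which goes back to [7]; threshold trees in place of constants; and two auxiliary variables $t$ and $f$, used in the tradition of [9,2]. Our hardness proof for non-decreasing order is a condensed form of the one in [11]. The counting bound in the first item is also known, and we include its proof. The only results we use without proof are Post's description of the Boolean clones and the NP-completeness of Vertex Cover.

The one-pass algorithm makes no reference to weight levels, so it also works when the variables carry non-negative integer weights. This settles the open case of [11] and completes the weighted classification (Theorems 8 and 14).

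Section 2 fixes notation. Sections 3 and 4 treat the two orders, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Complexity Theory

An enumeration problem is in DelayP if its solutions can be listed in the required order, without repetition, with polynomial time before the first output, between outputs and after the last one. It is in SpaceDelayP if this can be done in polynomial space. As is customary when exponential memory is allowed, algorithms run on a random access machine.

Our reductions are computable in logarithmic space and start from the following NP-complete problem [8].

> *Problem:* Vertex Cover
> *Instance:* a graph $G$ with at least one edge, and an integer $k\ge 0$ not exceeding its number of vertices
> *Question:* is there a set of at most $k$ vertices that meets every edge?

We call an enumeration problem *NP-hard* if, after such a reduction, the answer can be read off from the first two outputs. It is then not in DelayP unless P = NP.

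### 2.2 Propositional Formulæ

Let $X=\{x_1,\dots,x_n\}$ be the set of variables of a formula $\varphi$. We identify an assignment with its set of true variables, and call the complementary set its *zero set*. The two constant assignments are $\vec 0$ and $\vec 1$.

The weight of $Y\subseteq X$ is $|Y|$. In the *weighted* problems, marked by the prefix W, the input also contains a function $w:X\to\mathbb N$ in binary, and the weight of $Y$ is $w(Y)=\sum_{x\in Y}w(x)$. Listing models by non-increasing weight amounts to listing their zero sets by non-decreasing weight.

A family of subsets of $X$ is a *down-set* if it contains all subsets of its members. It is *intersecting* if any two members, equal or not, have a common element.

### 2.3 Clones of Boolean Functions

As in [11], connectives have positive arity. A *clone* is a set of Boolean functions that contains the projections and is closed under composition. The least clone containing $B$ is written $[B]$. It consists of the functions definable by $B$-formulæ.

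For $c\in\{0,1\}$, a function is *$c$-separating* if some coordinate equals $c$ in all tuples mapped to $c$. It is *$c$-separating of degree $j$* if every set of at most $j$ such tuples has a common coordinate equal to $c$. It is *self-dual* if negating all arguments negates its value.

We write $\mathsf S_c$, $\mathsf S_c^j$ (for $j\ge2$) and $\mathsf D$ for the corresponding clones. Further, $\mathsf M$ is the clone of monotone functions, $\mathsf L$ that of affine functions, $\mathsf V$ that of disjunctions and constants, and $\mathsf E$ that of conjunctions and constants. The clone $\mathsf R_2$ consists of the functions mapping $\vec0$ to 0 and $\vec1$ to 1.

For $p\ge3$, let $T_p$ be the $p$-ary function that is true when at least two arguments are true. Thus $T_3$ is the majority function. Of the clones in the following table, our reductions use only the members shown.

| Clone | Definition | Members used |
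|---|---|---|
| $\mathsf S_{10}$ | $\mathsf S_1\cap\mathsf R_2\cap\mathsf M$ | $g(x,y,z)=x\wedge(y\vee z)$ |
| $\mathsf S_{00}$ | $\mathsf S_0\cap\mathsf R_2\cap\mathsf M$ | $h(x,y,z)=x\vee(y\wedge z)$ |
| $\mathsf S_{00}^j$ | $\mathsf S_0^j\cap\mathsf R_2\cap\mathsf M$ | $T_{j+1}$ |
| $\mathsf D_2$ | $\mathsf D\cap\mathsf M$ | $T_3$ |
| $\mathsf S_{12}$ | $\mathsf S_1\cap\mathsf R_2$ | $s(x,y,z)=x\wedge(y\to z)$ |
| $\mathsf D_1$ | $\mathsf D\cap\mathsf R_2$ | $T_3$ and $d(x,y,z)=T_3(x,y,\neg z)$ |

Post's lattice supplies the case distinctions.

**Theorem 1 (Post [10]; see the diagram in [2]).** *Let $C$ be a clone.*

1. *$C$ lies in none of $\mathsf V,\mathsf E,\mathsf L,\mathsf S_0$ if and only if it contains $\mathsf S_{10}$, $\mathsf D_2$ or some $\mathsf S_{00}^j$.*
2. *$C$ lies in none of $\mathsf V,\mathsf E,\mathsf L$ if and only if it contains $\mathsf S_{10}$, $\mathsf D_2$ or $\mathsf S_{00}$.*
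3. *$C$ lies in none of $\mathsf M,\mathsf L,\mathsf S_0^2$ if and only if it contains $\mathsf S_{12}$ or $\mathsf D_1$.*

In a reduction it suffices to build a formula of logarithmic depth from those functions of the table that lie in $[B]$. Replacing each of them by a fixed $B$-formula in its own variables multiplies the depth by at most a constant, so the size stays polynomial. No variable disappears, because these functions depend on all their arguments.

We always write long conjunctions as balanced binary trees. In each formula below, the symbol at a node can be computed from the node's address, which has logarithmic length. The formula can therefore be printed in logarithmic space.

## 3 Enumeration by Non-decreasing Weight

> *Problem:* $\mathrm{EnumSAT}_\uparrow(B)$
> *Instance:* a $B$-formula $\varphi$
> *Task:* list the models of $\varphi$, lightest first

The algorithms for this problem treat each weight separately, so they serve for the opposite order as well.

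**Proposition 2.** *Let $[B]$ be contained in $\mathsf V$, $\mathsf E$, $\mathsf L$ or $\mathsf S_0$. Then the models of a $B$-formula can be listed by weight, in either direction, with polynomial delay and in polynomial space.*

*Proof.* In the first three cases $\varphi$ is constant, or is equivalent to the disjunction, the conjunction or the possibly negated parity of a non-empty set $R$ of variables. We find $R$ as the set of variables whose flip changes the value of $\varphi$ at $\vec0$ or at $\vec1$. For constant $\varphi$ this gives $R=\emptyset$. The value of $\varphi$ depends only on the number of true variables in $R$. For each weight $k$ in turn and each $i$, consider the assignments with $i$ true variables inside $R$ and $k-i$ outside. If there are any, test one, and if it is a model, output them all. This requires at most $(n+1)^2$ tests in total.

Now let $[B]\subseteq\mathsf S_0$. Each connective has an argument whose truth forces the value 1. Following these arguments down from the root of $\varphi$, we reach a variable whose truth forces $\varphi$ to be true. Renumber the variables so that it is $x_n$.

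For each weight $k$ in turn, test the assignments $\{x_{i_1},\dots,x_{i_k}\}$ in lexicographic order of the sequences $i_1<\dots<i_k$, and output the models. For $k\ge1$ the last index increases at each step until it reaches $n$, and at that point the assignment is a model. The weight $k=0$ costs one more test. So the delay is at most $n+1$ tests, and only the current assignment is stored. ∎

For hardness we need a substitute for a constant that is valid near $\vec0$ or near $\vec1$. We use the threshold trees of [11].

**Lemma 3.** *Fix $c=0$ and $p\ge3$, or $c=1$ and $p=3$. For each $r\ge1$ there is a $\{T_p\}$-formula $K$ of depth $\lfloor\log_2 r\rfloor+1$ that has the value $c$ whenever at most $r$ of its variables differ from $c$.*

*Proof.* Take the complete $p$-ary tree of $T_p$-gates of depth $e=\lfloor\log_2 r\rfloor+1$, with distinct variables at the leaves. A gate whose value differs from $c$ has at least two children whose values differ from $c$. So if the root differs from $c$, at least $2^e>r$ leaves do. ∎

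**Proposition 4.** *Let $[B]$ contain $\mathsf S_{10}$, $\mathsf D_2$ or some $\mathsf S_{00}^j$. Given a $B$-formula and an integer $r$, it is NP-hard to decide whether there is a model of weight at most $r$.*

*Proof.* Given $(G,k)$, put $r=k+1$. Use the vertices as variables, add a variable $t$, and let
$$\alpha=\bigwedge_{\text{edges }uv} g(t,u,v).$$
This says that $t$ is true and that the true vertices cover all edges. Hence $\alpha$ has a model of weight at most $r$ if and only if $G$ has a vertex cover of size at most $k$. Writing $x\wedge y$ as $g(x,y,y)$ makes $\alpha$ a $\{g\}$-formula of logarithmic depth. This settles the case $\mathsf S_{10}$.

In the other cases $[B]$ contains some $T_p$. Rewrite $\alpha$ by the identity
$$g(x,y,z)=T_p\bigl(x,\;T_p(x,y,z,0,\dots,0),\;0,\dots,0\bigr).$$
Then replace every 0 by the formula $K$ of Lemma 3 for $c=0$, on one set of new variables. The result is a $\{T_p\}$-formula of logarithmic depth that agrees with $\alpha$ on all assignments of weight at most $r$. Since the new variables can be set to 0, it has a model of weight at most $r$ if and only if $\alpha$ has one. ∎

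**Theorem 5.** *For every finite set $B$ of Boolean functions, $\mathrm{EnumSAT}_\uparrow(B)$ is*

1. *NP-hard if $[B]$ contains $\mathsf S_{10}$, $\mathsf D_2$ or $\mathsf S_{00}^j$ for some $j\ge2$;*
2. *in SpaceDelayP otherwise, that is, if $[B]$ is contained in $\mathsf V$, $\mathsf E$, $\mathsf L$ or $\mathsf S_0$.*

*Proof.* The first output decides the problem of Proposition 4. By Theorem 1(1), Proposition 2 covers all remaining cases. ∎

To handle weighted variables, and monotone formulæ in the next section, we use a simple form of the priority queue method [7,11].

**Lemma 6.** *Suppose that an input specifies a set $X=\{x_1,\dots,x_n\}$, a down-set $\mathcal D$ on $X$ and a cost function $\gamma:\mathcal D\to\mathbb N$ with $\gamma(Y)\le\gamma(Z)$ whenever $Y\subseteq Z$. If membership in $\mathcal D$ and the values of $\gamma$ are computable in polynomial time, then $\mathcal D$ can be listed by non-decreasing cost with polynomial delay.*

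*Proof.* If $\emptyset\notin\mathcal D$, there is nothing to list. Otherwise $\mathcal D$ is a tree with root $\emptyset$, in which the parent of a set is obtained by deleting its variable of largest index. Start with a heap containing the root. Repeatedly extract a cheapest set, output it, and insert its at most $n$ children. Every member is output exactly once. The order is correct because no child is cheaper than its parent. The heap holds at most $2^n$ sets, so each heap operation takes $O(n)$ comparisons. ∎

**Proposition 7.** *If $[B]$ is contained in $\mathsf V$, $\mathsf E$ or $\mathsf L$, then $\text{W-EnumSAT}_\uparrow(B)$ is in DelayP.*

*Proof.* Compute $R$ as in Proposition 2. The constant 0 has no models. For the constant 1 or a disjunction, list all subsets of $X$ by Lemma 6 with $\gamma=w$, omitting $\emptyset$ if it is not a model. For a conjunction, list the sets $Y\subseteq X\setminus R$ in the same way and output $R\cup Y$.

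For a parity condition, choose $x\in R$ of least weight. For each $Y\subseteq X\setminus\{x\}$, exactly one of $Y$ and $Y\cup\{x\}$ is a model. Let $\gamma(Y)$ be the weight of that model. Adding a variable $y\neq x$ to $Y$ changes $\gamma$ by $w(y)$ if $y\notin R$, and by $w(y)\pm w(x)\ge0$ if $y\in R$. So Lemma 6 lists the sets $Y$, and with them the models, in the right order. ∎

**Theorem 8.** *For every finite set $B$ of Boolean functions, $\text{W-EnumSAT}_\uparrow(B)$ is*

1. *NP-hard if $[B]$ contains $\mathsf S_{10}$, $\mathsf D_2$ or $\mathsf S_{00}$;*
2. *in DelayP otherwise, that is, if $[B]$ is contained in $\mathsf V$, $\mathsf E$ or $\mathsf L$.*

*Proof.* By Theorem 1(2), Theorem 5 and Proposition 7, only hardness for $\mathsf S_{00}$ remains. Rewrite the $\{g\}$-formula $\alpha$ of Proposition 4 by $g(x,y,z)=h(0,x,h(y,z,z))$. Replace 0 by a new variable of weight $r+1$, and give the other variables weight 1. The new variable is false in every assignment of weight at most $r$. So there is a model of weight at most $r$ if and only if $\alpha$ has one. ∎

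## 4 Enumeration by Non-increasing Weight

> *Problem:* $\mathrm{EnumSAT}_\downarrow(B)$
> *Instance:* a $B$-formula $\varphi$
> *Task:* list the models of $\varphi$, heaviest first

Two tractable cases are not covered by Proposition 2. We treat them directly with weighted variables. Unit weights give the unweighted problem.

**Proposition 9.** *If $[B]\subseteq\mathsf M$, then $\text{W-EnumSAT}_\downarrow(B)$ is in DelayP.*

*Proof.* The zero sets of the models form a down-set. Apply Lemma 6 with $\gamma=w$. ∎

A function lies in $\mathsf S_0^2$ precisely when the zero sets of its non-models form an intersecting family. We combine this with a known bound, which follows from the Harris–Kleitman inequality or from a matching theorem of Berge (see [5, Theorems 3 and 4]). The proof below applies the standard Eventown argument [1] to the inclusion matrix. The same parity count is familiar from disjointness matrices [6].

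**Lemma 10.** *An intersecting subfamily $\mathcal I$ of a down-set $\mathcal D$ has at most $|\mathcal D|/2$ members.*

*Proof.* For $Z\in\mathcal I$, let $v_Z\in\mathbb F_2^{\mathcal D}$ be the indicator vector of the family of all subsets of $Z$. These vectors are linearly independent: in a non-empty sum, an inclusion-maximal $Z$ contributes the only 1 in position $Z$. For $Y,Z\in\mathcal I$, all subsets of $Y\cap Z$ lie in $\mathcal D$, so $\langle v_Y,v_Z\rangle=2^{|Y\cap Z|}=0$ in $\mathbb F_2$. The span $W$ of the vectors thus lies in $W^\perp$, and
$$|\mathcal I|=\dim W\le\dim W^\perp=|\mathcal D|-|\mathcal I|.\qquad∎$$

**Proposition 11.** *If $[B]\subseteq\mathsf S_0^2$, then $\text{W-EnumSAT}_\downarrow(B)$ is in DelayP.*

*Proof.* Generate all $2^n$ zero sets by non-decreasing weight, each set after its proper subsets. For unit weights this just means listing them by size. In general, use Lemma 6 with $\gamma(Z)=(n+1)\,w(Z)+|Z|$. Every initial segment of this list is a down-set. By Lemma 10, at least $i$ of the first $2i$ zero sets belong to models.

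Work in rounds with a first-in first-out queue. In each round, test the next two assignments, append those that are models, and then remove and output the head of the queue. At the moment of the $i$-th output, at least $i$ models have entered the queue and only $i-1$ have left, so it is not empty. When the list is exhausted, output the rest of the queue. The models appear in the order of the list, with polynomial delay. ∎

Evening out the delay with a queue is folklore; see [3]. It remains to prove hardness. Here the reduction makes $\vec1$ a model, and the difficulty lies in the second output.

**Proposition 12.** *Let $[B]$ contain $\mathsf S_{12}$ or $\mathsf D_1$. Given a $B$-formula satisfied by $\vec1$ and an integer $r$, it is NP-hard to decide whether there is another model with at most $r$ zeros.*

*Proof.* Given $(G,k)$, put $r=k+1$. Use the vertices as variables, add variables $t$ and $f$, and let
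$$\beta=\bigwedge_{\text{edges }uv}s(t,\,u\wedge v,\,f)\;\wedge\bigwedge_{\text{vertices }v}s(t,f,v).$$
Every model has $t=1$. If $f=1$, the second conjunction forces the assignment $\vec1$, which is a model. If $f=0$, the only remaining requirement is that every edge has a false endpoint. So the zero sets of the models other than $\vec1$ are exactly the sets $\{f\}\cup C$, where $C$ is a vertex cover. One of them has size at most $r$ if and only if $(G,k)$ is a yes-instance. Writing $x\wedge y$ as $s(x,x,y)$ makes $\beta$ an $\{s\}$-formula of logarithmic depth. This settles the case $\mathsf S_{12}$.

For $\mathsf D_1$, take the formula $K$ of Lemma 3 for $c=1$. Before forming $\beta$, add the polynomially many variables of $K$ to $G$ as isolated vertices. This does not change the size of a smallest cover. Rewrite $\beta$ by the identity
$$s(x,y,z)=d\bigl(x,\;d(1,z,y),\;1\bigr),$$
which holds because $d(1,z,y)=(y\to z)$ and $d(x,u,1)=x\wedge u$. Then replace every 1 by $K$. The result is a $\{d,T_3\}$-formula of logarithmic depth with the same variables as $\beta$. It agrees with $\beta$ on all assignments with at most $r$ zeros, so it is satisfied by $\vec1$ and gives the same answer. ∎

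**Theorem 13.** *For every finite set $B$ of Boolean functions, $\mathrm{EnumSAT}_\downarrow(B)$ is*

1. *NP-hard if $[B]$ contains $\mathsf S_{12}$ or $\mathsf D_1$;*
2. *in DelayP otherwise, that is, if $[B]$ is contained in $\mathsf M$, $\mathsf L$ or $\mathsf S_0^2$.*

*It is in SpaceDelayP if $[B]$ is contained in $\mathsf V$, $\mathsf E$, $\mathsf L$ or $\mathsf S_0$.*

*Proof.* The first two outputs decide the problem of Proposition 12. By Theorem 1(3), Propositions 2, 9 and 11 cover all remaining cases. The space bound is part of Proposition 2. ∎

For this order, weights on the variables do not move the boundary.

**Theorem 14.** *For every finite set $B$ of Boolean functions, $\text{W-EnumSAT}_\downarrow(B)$ is NP-hard if $[B]$ contains $\mathsf S_{12}$ or $\mathsf D_1$, and is in DelayP otherwise.*

*Proof.* Hardness follows from Theorem 13. By Theorem 1(3) and Propositions 9 and 11, only the case $[B]\subseteq\mathsf L$ remains. The zero sets of the models of $\varphi$ are the models of $\varphi(\neg x_1,\dots,\neg x_n)$. Since $B\cup\{\neg\}\subseteq\mathsf L$, Proposition 7 lists them by non-decreasing weight. ∎

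## 5 Conclusion

Both dichotomies of [11] follow from Post's lattice, elementary search procedures, one dimension count and two encodings of Vertex Cover. The same tools classify the weighted problems in both orders, including the case $\mathsf S_0^2$ that was open. The heap of Lemma 6 and the queue of Proposition 11 may grow exponentially, as do the corresponding data structures in [11]. We do not resolve the question, raised there, of whether this can be avoided.
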